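# The Exact Review Cost of Approximate Ranking in Forums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many pairwise comparisons a forum must collect to estimate the rank $r$ of each of its $n$ items within $r(1\pm\epsilon)$. Das Sarma et al. proposed this goal and argued that a bounded number of reviews per item achieves it. We determine the best bound when scores are independent and identically distributed, comparisons are error-free, and $n\to\infty$. For every fixed $\epsilon\in[1/3,1)$ it is exactly $(1+\epsilon)/(2\epsilon)$. Thus $\mu$ reviews per item, for $1<\mu\le2$, buy relative error $1/(2\mu-1)$ in the limit and no better. Above the threshold, a ladder of reference items ranks every item accurately with high probability. Below it, every adaptive randomized mechanism misranks a constant fraction of the items, except with exponentially small probability. For $\epsilon<1/3$ we locate the threshold within $0.17$ reviews per item. With exactly one review per item, the best factor within which all ranks can be estimated simultaneously is $\Theta(n^{1/4})$.

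**Categories and Subject Descriptors:** H.3.3 Information Search and Retrieval; F.2.2 Sorting and Searching

**General Terms:** Algorithms, Theory

**Keywords:** Ranking mechanisms, comparisons, lower bounds, relative error

## 1. INTRODUCTION

Forums rank their posts from reader feedback, and that feedback is scarce. Das Sarma, Das Sarma, Gollapudi and Panigrahy [7] proposed judging a ranking mechanism by two numbers: its reviews per item and the relative error of its rank estimates. For normal scores, they showed that thumb ratings can require unboundedly many reviews per item, while pairwise comparisons do not. Their forum, shoutvelocity, collects one comparison from the author of each post.

Three questions remain for the designer of such a forum. (1) How many comparisons must each author supply for a given accuracy? Here the constant is what matters. (2) Can tournaments, which [7] proposes but leaves unanalyzed, beat the simpler mechanism analyzed there? (3) Is one comparison per post enough?

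We study these questions for reviewers who make no mistakes, the zero-noise limit of the model in [7]. The standard tools do not answer them. An entropy bound and the observation that almost every item must lose once give $1.377$ and $1$ reviews per item at $\epsilon=1/2$. The true answer is $3/2$. For $\epsilon\ge2/3$, neither bound exceeds one review per item.

### Contributions and Outline

Sections 2–4 describe the mechanisms, the objectives and the model. Section 5 states our results.

1. For error-free comparisons and fixed $\epsilon\in[1/3,1)$, we prove that $(1+\epsilon)/(2\epsilon)$ reviews per item are necessary, even if $o(n)$ items may be misranked (Section 5.1).
2. We match this bound with a tuned version of the simpler mechanism of [7]. In this range, therefore, no tournament has a better leading constant. For smaller $\epsilon$ our bounds differ by less than $0.17$ (Section 5.2).
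3. We determine, up to constant factors, the accuracy attainable for all items at once with $n+k$ error-free comparisons, for $0\le k\le n$ (Section 5.3).
4. We show that under the noise models of [7] the expected fraction of misranked items is bounded away from zero at every fixed number of reviews per item (Section 5.4).

Section 6 contains the proofs, Section 7 discusses related work, and Section 8 concludes.

## 2. A TAXONOMY OF APPROACHES

A comparison-based mechanism can choose opponents in two broad ways.

1. **Reference comparisons:** A few items have accurately known percentiles, and the others are compared with them. Each review then places one item.
2. **Peer comparisons:** Two items of uncertain standing meet, as in a knockout tournament or a review queue. Each review is informative about both.

A peer comparison bounds the loser from one side and the winner from the other, so it might do the work of two reference comparisons. Ruling this out is the main difficulty. Our lower bounds allow any adaptive mixture of the two.

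## 3. DESIRABLE PROPERTIES

We formalize two of the objectives in [7].

1. **Ranking Accuracy:** Let $r_x$ be the rank of item $x$, where rank 1 is best. Given a *ratio* $R$, a mechanism outputs a number $\rho_x\in[1,n]$ for each item. It *misranks* $x$ unless $\rho_x\le r_x\le R\rho_x$. An estimate within $r(1\pm\epsilon)$ corresponds to $R=(1+\epsilon)/(1-\epsilon)$. An estimate within a factor $C$ in each direction corresponds to $R=C^2$.
2. **Review Feedback Bandwidth:** A mechanism has *bandwidth* $\mu$ if it makes at most $\mu n$ comparisons.

Let $\mu^*(R)$ be the infimum of the bandwidths at which some mechanism misranks no item with probability tending to 1.

## 4. PRELIMINARIES

### 4.1 Probability Models

**Score Distribution:** Scores are independent draws from a continuous distribution. The *percentile* $U_x$ is the probability that a fresh score exceeds that of $x$. The $U_x$ are independent and uniform on $[0,1]$, and smaller is better.

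**Rating Items:** Except in Section 5.4, item $y$ beats item $x$ exactly when $U_y<U_x$. All items are present from the start. A mechanism may be randomized and may choose each comparison from all earlier answers.

### 4.2 A correlation inequality

Besides standard concentration bounds, we use the continuous FKG inequality [16] in the following form. Suppose $U$ is uniform on a subset of $[0,1]^n$ that has positive volume and is closed under coordinatewise minimum and maximum. Then for every set $Y$ of coordinates and every $t$,
$$\Pr(U_y\le t\text{ for all }y\in Y)\ \ge\ \prod_{y\in Y}\Pr(U_y\le t).\tag{1}$$

## 5. SCHEDULING ITEMS FOR REVIEW

### 5.1 A lower bound for every mechanism

Let $H$ be the binary entropy function in bits. The geometric distribution with ratio $1/R$ has entropy $h(R)=H(1/R)/(1-1/R)$. Define
$$B(R)=\begin{cases}R/(R-1)&\text{if }R\ge2,\\ h(R)&\text{if }1<R<2.\end{cases}$$

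**THEOREM 5.1.** *Fix $R>1$ and $0<\mu<B(R)$. There is $c>0$ such that, for all large $n$, every mechanism with error-free comparisons and bandwidth $\mu$ misranks more than $cn$ items with probability at least $1-e^{-cn}$.* □

For $R\ge2$ the proof has two steps. First, accuracy forces a certificate. We can give each item a window of percentiles, of ratio about $R$, so that almost every item has lost to an opponent whose window is no better than its own. This holds even if the mechanism infers its estimates statistically.

Second, such certificates are expensive. We run the same mechanism against an imaginary reviewer who follows a random order but lies with probability about $1/R$. If the certificates were cheap, the transcripts of this experiment would have total probability greater than 1.

### 5.2 The ladder

#### 5.2.1 Reviewing Mechanism

The ladder has fixed parameters $q\in(1/R,1)$ and an integer $b\ge0$. Let $d$ be the least multiple of $2^b$ with $q^d\le1/\ln^2n$.

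1. Sort $s=\lceil n^{2/3}\rceil$ items. For $1\le j\le d$, call the $\lceil q^js\rceil$-th best of them *rung* $j$.
2. Compare each other item with rungs $2^b,2\cdot2^b,\dots,d$ until it loses. After a loss, use $b$ more comparisons to place it among the $2^b-1$ rungs just skipped.
3. Sort the items that are better than rung $d$.

The rank $t_j$ of rung $j$ is now known. Put $t_0=n$. Items with ranks in $(t_j,t_{j-1}]$ receive $\rho=t_j$, and the rest receive their exact ranks. The mechanism stops early if its budget runs out.

With $b=0$ this is essentially the mechanism in Theorem 5.3 of [7], started at percentile $q$ instead of at the median.

#### 5.2.2 Theoretical Guarantee

**THEOREM 5.2.** *Fix $R>1$, an integer $b\ge0$, and $\mu>b+1/(1-R^{-2^b})$. With error-free comparisons and $q$ close enough to $1/R$, the ladder with bandwidth $\mu$ misranks no item with probability $1-o(1)$.* □

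**COROLLARY 5.3.** *With error-free comparisons,*
$$\mu^*(R)=\frac R{R-1}\quad\text{for }R\ge2,$$
*and $h(R)\le\mu^*(R)\le h(R)+0.17$ for $1<R<2$.* □

In terms of $\epsilon$, the threshold is $(1+\epsilon)/(2\epsilon)$ for $\epsilon\ge1/3$, and $\log_2(1/\epsilon)+O(1)$ as $\epsilon\to0$.

### 5.3 One review per post

The threshold exceeds 1 for every fixed $R$. The next theorem describes what happens as the bandwidth falls to 1.

**THEOREM 5.4.** *For each $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$, all $0\le k\le n$, and a budget of $n+k$ error-free comparisons.*

*(a) If $R\ge Cn/(k+\sqrt n)$, some mechanism misranks no item with probability at least $1-\delta$.*

*(b) If $1\le R\le cn/(k+\sqrt n)$, every mechanism misranks some item with probability at least $1-\delta$.* □

At $k=0$ the best ratio is $\Theta(\sqrt n)$, which is a factor $\Theta(n^{1/4})$ in each direction. It is attained by splitting the items into just two tiers. By this measure, the knockout tournament of [7] can improve on two tiers by at most a constant factor.

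### 5.4 Noisy reviewers

In the model of [7], scores are standard normal, and an item with score $u$ beats one with score $v$ with probability $f(u-v)$, independently across reviews. Let $f$ be a fixed, continuous, strictly increasing distribution function with $f(-t)=1-f(t)$. This includes the normal and logistic choices.

**THEOREM 5.5.** *In this model, for every $R>1$ and $\mu>0$ there is $c>0$ such that, for all large $n$, every mechanism with bandwidth $\mu$ misranks at least $cn$ items in expectation.* □

So the bounded-bandwidth guarantee of [7] must be read as holding for each item at a fixed confidence level. In particular, noisy reviews offer no way around the threshold.

## 6. PROOFS

In the lower bounds we fix the mechanism's coins and pad it to make exactly $m$ comparisons. It is then a complete binary tree of depth $m$, possibly with unreachable leaves. Conditional on reaching a leaf $\ell$ with error-free answers, $U$ is uniform on
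$$K_\ell=\{U\in[0,1]^n:\ U_y<U_x\text{ whenever }y\text{ beat }x\text{ on the way to }\ell\}.$$
Let $L_x$ be the largest percentile among the items that beat $x$, or $0$ if there are none. A *box* is a product $I=\prod_xI_x$ of closed subintervals of $[0,1]$ of positive length. We write $a_x$ for the left end of $I_x$.

The first lemma says that if a box is likely, then most items have lost to an opponent near or beyond their left end.

**LEMMA 6.1.** *Fix a reachable leaf $\ell$, a box $I$, and $\theta>0$. Call $x$ exposed if $L_x\le a_x-\theta|I_x|$, and let $N$ be the number of exposed items. Then*
$$\mathbb E\left[(1+\theta)^N\mathbf 1_{U\in I}\mid\ell\right]\le1.$$

**Proof:** For a set $A$ of items, let $X_A$ be the set of points of $K_\ell\cap I$ at which every item of $A$ is exposed. Let $Y_A$ consist of all points obtained from a point of $X_A$ by moving each coordinate $x\in A$ anywhere in $(a_x-\theta|I_x|,a_x)$.

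Coordinates only decrease in this operation, and each moved coordinate stays above the old $L_x$. Hence $Y_A\subseteq K_\ell$. The sets $X_A$ and $Y_A$ have the same projection on the coordinates outside $A$, so $\operatorname{vol}Y_A\ge\theta^{|A|}\operatorname{vol}X_A$. The sets $Y_A$ are disjoint, because $A=\{x:U_x<a_x\}$ on $Y_A$. Therefore
$$\operatorname{vol}K_\ell\ \ge\ \sum_A\theta^{|A|}\operatorname{vol}X_A\ =\ \int_{K_\ell\cap I}(1+\theta)^N.\qquad\square$$

The second lemma extracts the certificate.

**LEMMA 6.2.** *Let $\mu>0$ and $\sigma,\gamma\in(0,1)$, with $1/\gamma$ an integer. There is $c_0>0$ with the following property. If $m\le\mu n$ and $\Pr(U\in I\mid\ell)\ge e^{-c_0n}$, then there are "floors" $\lambda_x\ge0$, depending only on $\ell$ and $I$, such that:*

*(i) $\lambda_x\ge a_x-2\gamma$ for every $x$;*

*(ii) $\Pr(U_x<\lambda_x\mid\ell,\,U\in I)\le\sigma$ for every $x$;*

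*(iii) all but at most $3\sigma n$ of the items $x$ with $\lambda_x>0$ lost to some $y$ with $\lambda_y\ge\lambda_x$.*

**Proof:** Let $P$ be the uniform distribution on $K_\ell\cap I$, and let $F_x(t)=P(U_x\le t)$. This set is closed under coordinatewise minimum and maximum, so (1) applies. Put
$$M=\lceil\mu/\sigma\rceil,\qquad J=\lceil\mu/(\sigma\gamma)\rceil,\qquad\eta=\gamma/(2J),$$
$$\delta_0=\sigma,\qquad\delta_j=\eta\,\delta_{j-1}^M,\qquad c_0=\sigma\delta_J\ln(1+\eta).$$

Call $x$ *regular* if it lost at most $M$ times and $P(L_x\le a_x-\eta)\le\delta_J$. At most $\sigma n$ items fail the first condition. Lemma 6.1 with $\theta=\eta$ and Jensen's inequality give
$$\sum_xP(L_x\le a_x-\eta)\ \le\ \frac{c_0n}{\ln(1+\eta)}=\sigma\delta_Jn.$$
So at most $\sigma n$ items fail the second.

*Claim.* Suppose $x$ is regular, $1\le j\le J$, $t\ge0$, and $F_x(t+2\eta)\le\delta_j$. Then $x$ lost to some $y$ with $F_y(t)\le\delta_{j-1}$.

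We first show that $P(L_x\le t)\le\delta_j/\eta$. If $t\le a_x-\eta$, this follows from regularity. Otherwise, condition on all coordinates but $x$. Then $U_x$ is uniform on an interval of length at most 1 with left end $\max(L_x,a_x)$. When $L_x\le t$, this end is at most $t+\eta$. Hence $F_x(t+2\eta)\ge\eta P(L_x\le t)$, as required. Now (1) gives
$$\prod_{y\text{ beat }x}F_y(t)\ \le\ P(L_x\le t)\ \le\ \delta_{j-1}^M\ <\ 1.$$
The product is therefore nonempty. It has at most $M$ factors, so one of them is at most $\delta_{j-1}$. This proves the claim.

For $0\le j\le J$, let $\lambda_x^j$ be the largest $t\in\{\gamma,2\gamma,\dots,1\}$ with $F_x(t+2j\eta)\le\delta_j$, or $0$ if there is none. It is nonincreasing in $j$, so it changes at most $1/\gamma$ times. By averaging, there is $j\in\{1,\dots,J\}$ for which at most $m/(\gamma J)\le\sigma n$ comparisons have a winner $y$ with $\lambda_y^j\ne\lambda_y^{j-1}$. Take $\lambda=\lambda^j$.

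Every grid point $t\le a_x-\gamma$ has $F_x(t+2j\eta)=0$, which gives (i). Part (ii) holds because $\delta_j\le\sigma$. By the claim, every regular $x$ with $\lambda_x^j>0$ lost to some $y$ with $\lambda_y^{j-1}\ge\lambda_x^j$. These comparisons are distinct, and all but $\sigma n$ of them have $\lambda_y^j=\lambda_y^{j-1}$. This gives (iii). □

The third lemma prices the certificate. Fix $q\in(0,1)$, and write $Z(u)=j$ when $q^{j+1}<u\le q^j$. Suppose floors $\lambda_x\ge0$ are attached to each leaf. At the leaf reached, call $x$ *covered* if $\lambda_x\le U_x\le\lambda_x/q$. Call it *anchored* if it is covered and lost to some $y$ with $\lambda_y\ge\lambda_x$.

**LEMMA 6.3.** *Fix a set $V$ of $v$ items and a number $z$. Let $\mathcal Z$ be the event $\sum_{x\in V}Z(U_x)\ge z$.*

*(a) $\Pr(\mathcal Z\text{ holds and all of }V\text{ is covered})\le2^mq^z(1-q)^v$.*

*(b) If $q\le1/2$, then $\Pr(\mathcal Z\text{ holds and all of }V\text{ is anchored})\le\binom nv\,q^{z+v-m}$.*

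**Proof:** Let $\Phi$ be a continuous piecewise linear function on $(0,\infty)$ with slope $q^{-Z(u)}/(1-q)$ at $u$. It is increasing and satisfies $\Phi(u/q)=\Phi(u)+1$.

Fix a leaf whose floors on $V$ are positive; other leaves contribute nothing. For $x\in V$, change variables to
$$w_x=\Phi(U_x)-\Phi(\lambda_x).$$
If all of $V$ is covered, then $w\in[0,1]^V$. On $\mathcal Z$ the Jacobian is at least $q^{-z}(1-q)^{-v}$. So the leaf contributes at most $q^z(1-q)^v$, and (a) follows.

For (b), consider only leaves at which each $x\in V$ lost to some item $p(x)$ with $\lambda_{p(x)}\ge\lambda_x$. Fix one such choice of $p$ at each of these leaves. Whenever $p(x)\in V$, we have $w_{p(x)}<w_x$ on $K_\ell$. So the leaf contributes at most
$$q^z(1-q)^v\beta_\ell,\tag{2}$$
where $\beta_\ell$ is the probability that a uniformly random ordering of $V$ puts $p(x)$ before $x$ whenever both lie in $V$.

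Let $\pi$ be a uniformly random ordering of all $n$ items. Say that an answer *agrees* with $\pi$ if its winner precedes its loser. With probability $\beta_\ell/\binom nv$, the ordering $\pi$ puts $V$ last and satisfies the constraints defining $\beta_\ell$. In that case all $v$ answers "$p(x)$ beats $x$" agree with $\pi$. Hence
$$\sum_\ell\beta_\ell\ \le\ \binom nv\,\mathbb E_\pi\,\#\{\ell:\text{ at least }v\text{ answers leading to }\ell\text{ agree with }\pi\}.$$
Fix $\pi$ and walk down the tree, giving at each step the answer that agrees with $\pi$ with probability $1-q$. Since $q\le1/2$, each leaf counted above is reached with probability at least $(1-q)^vq^{m-v}$. So there are at most $(1-q)^{-v}q^{v-m}$ of them. Summing (2) proves (b). □

**Proof of Theorem 5.1:** Let $m=\lfloor\mu n\rfloor$. Choose $q<1/R$ so close to $1/R$ that $\mu<1/(1-q)$ if $R\ge2$, and $\mu<h(1/q)$ if $R<2$. For constants $\xi,\sigma>0$, put
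$$z=\Big(\frac q{1-q}-\xi\Big)n,\qquad v=\lceil(1-7\sigma)n\rceil.$$
Given floors at the leaves, let $\mathcal A$ be the event that some set $V$ of $v$ anchored items has $\sum_{x\in V}Z(U_x)\ge z$. By Lemma 6.3 and a union bound,
$$\Pr(\mathcal A)\le\binom nv^2q^{z+v-m}\quad(R\ge2),\qquad\Pr(\mathcal A)\le\binom nv2^mq^z(1-q)^v\quad(R<2).$$
As $\xi,\sigma\to0$, the limiting $n$-th roots of these bounds tend to $q^{1/(1-q)-\mu}$ and $2^{\mu-h(1/q)}$ respectively. The relevant one is less than 1. So for all sufficiently small $\xi$ and $\sigma$, we have $\Pr(\mathcal A)\le e^{-\Omega(n)}$, uniformly over mechanisms and floors.

Fix such a $\xi$, then a sufficiently small $\sigma$, then $\gamma\le(1/R-q)\sigma/8$ with $1/\gamma$ an integer. Let $\mathcal T$ be the event that:

- (T1) $|U_x-r_x/n|\le\gamma$ for all $x$;
- (T2) at most $\sigma n$ items have $U_x<\sigma/2$;
- (T3) every set $V$ of $v$ items has $\sum_{x\in V}Z(U_x)\ge z$.

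Each condition fails with probability $e^{-\Omega(n)}$. For (T1) this is the Dvoretzky–Kiefer–Wolfowitz inequality, and for (T2) it is Hoeffding's. For (T3), note that $\mathbb EZ(U_x)=q/(1-q)$. Truncate $Z$ at a constant $z_0$ that lowers its mean by less than $\xi/3$, and apply Hoeffding's inequality with deviation $\xi n/3$. Deleting $7\sigma n$ items removes at most $7\sigma z_0n$ from the truncated sum, and this is at most $\xi n/3$ for small $\sigma$.

Now fix a set $S$ of at most $\sigma n$ items. At each leaf define a box $I^S$ by
$$I_x^S=[\rho_x/n-\gamma,\ R\rho_x/n+\gamma]\cap[0,1]\quad(x\notin S),\qquad I_x^S=[0,1]\quad(x\in S).$$
We show that $\Pr(U\in I^S)$ is exponentially small. Leaves with $\Pr(U\in I^S\mid\ell)<e^{-c_0n}$ contribute at most $e^{-c_0n}$ in total. Give them, and unreachable leaves, zero floors. At all other leaves take the floors of Lemma 6.2. Conditional on such a leaf and on $U\in I^S$, part (ii) and Markov's inequality show that with probability at least $1/2$, at most $2\sigma n$ items have $U_x<\lambda_x$.

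Suppose this happens and $\mathcal T$ holds. Discard those items, the items of $S$, the items with $U_x<\sigma/2$, and the exceptions in (iii). At least $v$ items remain. For each of them, (i) gives $\rho_x/n\le a_x+\gamma\le\lambda_x+3\gamma$. Since $U_x\le R\rho_x/n+\gamma$ and $U_x\ge\sigma/2$,
$$\lambda_x\ \ge\ U_x/R-4\gamma\ \ge\ qU_x\ >\ 0.$$
So every remaining item is anchored, and (T3) implies $\mathcal A$. Therefore
$$\Pr(U\in I^S)\ \le\ e^{-c_0n}+2\Pr(\mathcal A)+2\Pr(\mathcal T^c)\ \le\ e^{-c_1n}$$
for large $n$, where $c_1>0$ depends only on $R$ and $\mu$.

Finally, let $c\le\sigma$. If (T1) holds and at most $cn$ items are misranked, then $U\in I^S$ with $S$ the set of misranked items. So the probability that at most $cn$ items are misranked is at most
$$\Pr(\mathcal T^c)+2^{H(c)n}e^{-c_1n}.$$
This is below $e^{-cn}$ when $c$ is small and $n$ is large. □

**Proof of Theorem 5.2:** We have $d=O(\log\log n)$ and $q^ds=\Omega(n^{2/3}/\log^2n)$. By Chernoff bounds, with probability $1-o(1)$ we have $t_j=(1+o(1))q^jn$ uniformly for $j\le d$. Since $1/q<R$, it follows that $t_{j-1}\le Rt_j$, so no item is misranked.

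At most $t_{i2^b}$ items meet rung $(i+1)2^b$. The total number of comparisons is therefore at most
$$\sum_{0\le i<d/2^b}t_{i2^b}+bn+O(s\log n+t_d\log n)\ \le\ \Big(b+\frac1{1-q^{2^b}}+o(1)\Big)n.$$
This is less than $\mu n$ when $q$ is close to $1/R$. □

**Proof of Corollary 5.3:** Theorem 5.1 gives both lower bounds. For $R\ge2$, use Theorem 5.2 with $b=0$.

For $R<2$, choose $b$ so that $T=R^{2^b}$ lies in $[\varphi,\varphi^2)$, where $\varphi$ is the golden ratio. Splitting off the last binary digit of a geometric variable gives $h(R)=h(R^2)+H(1/(1+R))$. So the two bounds differ by
$$\sum_{j=0}^{b-1}\Big(1-H\Big(\frac1{1+R^{2^j}}\Big)\Big)+\frac{1-H(1/T)}{1-1/T}.$$
Differentiation shows that $1-H(1/(1+e^u))\le u^2/(8\ln2)$. Thus the sum is at most $(\ln T)^2/(24\ln2)<0.056$. The last term is at most $\varphi^2(1-H(\varphi^{-2}))<0.107$. □

**Proof of Theorem 5.4:** (a) Let $t=k+\sqrt n$. We choose a small constant $\tau$, then a large constant $A$, then a large $C$. Find the best item $y$ among $s=\lceil An/t\rceil$ items, and compare the other $n-s$ items with it. This takes $n-1$ comparisons and reveals $r_y$. We have
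$$\Pr(r_y>\tau t)\le(1-s/n)^{\lfloor\tau t\rfloor}\le\delta/2,\qquad\Pr(r_y<n/R)\le s/R\le\delta/2.$$
Suppose neither event occurs. Give $\rho=r_y$ to $y$ and to every worse item.

If $k\le\sqrt n$, then $r_y\le R$, so the better items can all receive $\rho=1$. Otherwise $r_y\le2\tau k$. Repeated linear-time selection [2] then splits the better items into the rank blocks $[2^j,2^{j+1})$ using $O(r_y)$ comparisons, which is at most $k$ for small $\tau$. These blocks suffice because $R\ge C/2\ge2$.

(b) Let $m=n+k$, and let $D$ be a large constant. The $r$-th smallest percentile is below $r/(Dn)$ with probability at most $(e/D)^r$. It is above $Dr/n$ with probability at most $e^{-Dr/8}$. So we can choose $D$ such that, with probability at least $1-\delta/3$,
$$r_x/(Dn)\le U_x\le Dr_x/n\quad\text{for all }x.\tag{3}$$
Put $\theta=1/(2D^2R)$. Call a comparison *close* if the winner's percentile is at least $\theta$ times the loser's. Let $G$ count the comparisons that are both close and the loser's first loss.

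*Few comparisons count towards $G$.* Reveal each item's percentile when it first loses. Given everything revealed so far, the undefeated items are independent, and each is uniform on an interval $[0,u]$. There are three cases for the next comparison.

- If neither item is undefeated, the comparison does not count.
- If one item is uniform on $[0,u]$ and the other has known percentile $t$, it counts only when the first lies in $(t,t/\theta]$. This has probability at most $1-\theta$.
- If both are undefeated, condition on the loser and its percentile $t$. The winner is uniform on $[0,u']$ for some $u'\le t$, so the comparison is close with probability at most $1-\theta$.

Thus $m-G$ stochastically dominates a $\mathrm{Binomial}(m,\theta)$ variable. Since $\theta n\to\infty$, with probability at least $1-\delta/3$ we have
$$m-G\ge\theta n/2.\tag{4}$$

*Accuracy needs many.* Let $a_x=\rho_x/(Dn)$ and $I_x=[a_x,a_x/(2\theta)]\cap[0,1]$. If (3) holds and no item is misranked, then $U\in I$. By Lemma 6.1 and Markov's inequality, the probability that $U\in I$ and $N>2\ln(3/\delta)/\theta$ is at most $\delta/3$.

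When $U\in I$, an item that is not exposed has $L_x>a_x/2\ge\theta U_x$, so it has a close loss. If its first loss was not close, it lost at least twice. Hence $m\ge G+2(n-N-G)$, which says $m-G\le2k+2N$. Combining this with (4), outside events of total probability at most $\delta$, misranking no item requires
$$\theta n/2\ \le\ 2k+4\ln(3/\delta)/\theta.$$
The left side is at least $(k+\sqrt n)/(4D^2c)$. The right side is at most $2k+8D^2c\ln(3/\delta)\sqrt n$. For small $c$ the inequality is false. □

**Proof of Theorem 5.5:** Let $W=[1/2,3/4]$, $W'=[1/(8R),1/(4R)]$ and $M=\lceil32\mu\rceil$. Let $d_x$ count the comparisons involving $x$. Then $\sum_x\mathbb E[d_x\mid U_x\in W]\le8\mu n$. So at least $n/2$ items satisfy $\Pr(d_x\le M\mid U_x\in W)\ge1/2$. Fix one of them.

Call an answer *surprising* if its probability given the scores is below $1/(4M)$. Given $U_x\in W$, with probability at least $1/4$ the item $x$ takes part in at most $M$ comparisons, none with a surprising answer.

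Now replace $U_x$ by an independent uniform point of $W'$. The score of $x$ changes by at most a constant $\Delta=\Delta(R)$. Each unsurprising answer still has probability at least
$$\kappa=f\big(f^{-1}(1/(4M))-\Delta\big)>0.$$
So each transcript just described keeps at least a fraction $\kappa^M$ of its probability.

With probability $1-o(1)$, the old and new ranks of $x$ differ by a factor greater than $R$, and then no output is accurate for both. The probabilities of misranking $x$ given $U_x\in W$ and given $U_x\in W'$ therefore sum to at least $\kappa^M(1/4-o(1))$. Each of these two disjoint conditions has probability at least $1/(8R)$. Summing over the $n/2$ items proves the theorem. □

## 7. RELATED WORK

The objective, and the idea of climbing through geometrically spaced reference items, are due to Das Sarma et al. [7]. They prove no lower bound for comparisons. Choosing reference items from a sample follows Floyd and Rivest [9], and the schedule with $b>0$ is a Golomb code [12]. The upper bounds here are assembled from these ideas; the main contribution is the lower bound.

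The closest exact result we know is that of Cunto and Munro [6], who show that selecting the item of rank $k$ takes at least $n+\min(k,n-k)-O(1)$ comparisons on average. That bound concerns exact selection. It does not apply directly to approximate ranks, since an item of approximately given percentile can be found from a small sample. For tasks with many ranks, Kaligosi et al. [14] solve multiple selection within $O(n)$ expected comparisons of the information bound. Cardinal et al. [4] produce any partial order within a lower-order term plus $O(n)$ of that bound. Our whole cost is linear, so these results do not determine its constant.

Counting leaves through the comparisons that certify an answer goes back to Fussenegger and Gabow [10] and Bent and John [1]. In their setting the certificate comes from the requirement that the algorithm never err. Lemma 6.2 supplies one when the algorithm may err. Shepp [17] applied the FKG inequality to random orders consistent with given comparisons. The entropy bound for $R<2$ is in the spirit of the epsilon-entropy calculations of Posner, Rodemich and Rumsey [15].

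Other notions of approximate ranking include footrule error [11], Hamming error under noise [13], and sorting the top $k$ items in few rounds [3]. Relative rank error is also studied for streaming quantiles [5, 8], where the resource is memory.

## 8. CONCLUSIONS

For error-free reviewers and fixed $\epsilon\in[1/3,1)$, we determined the exact limiting tradeoff between ranking accuracy and review bandwidth. Comparing each item with fixed reference items until it loses is optimal, and peer comparisons save nothing in the leading term. One review per post forces an error factor of order $n^{1/4}$ on some item, while any fixed surplus per post makes the factor bounded.

Two questions remain open. For $\epsilon<1/3$ our bounds leave a gap of less than $0.17$ reviews per item, and Lemma 6.3(b) no longer applies. Also, the constant $c$ in Theorem 5.1 is very small, and we do not know the exact bandwidth needed when a prescribed fraction of the items may be misranked.
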